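# Concise Bidding with Arbitrarily Many Budgets: Tight Approximation Thresholds for Small Keywords

Claude

*Autonomous unpublished manuscript*

A concise bidding strategy uses at most $k$ distinct bids across the keywords of a campaign. Asadpour, Bateni, Bhawalkar, and Mirrokni (2019) approximate the best such strategy under a constant number $r$ of budgets. They set aside larger $r$ because the problem then contains set packing, but that reduction needs keywords that exhaust a budget on their own. We ask how hard concise bidding is when $r$ is unrestricted and every keyword is small relative to the budgets.

Let $\gamma_d=\mathbf E[1/(1+\max\{P_1,\dots,P_d\})]$, where the $P_i$ are independent Poisson variables of mean one. If each (keyword, bid) pair is charged to at most $d$ budgets, the approximation threshold in the limit of small keywords is exactly $\gamma_{d+1}$. A randomized polynomial-time algorithm comes arbitrarily close to this ratio, and every better constant is NP-hard.

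If each keyword belongs to at most $d$ budgets regardless of its bid, the threshold lies between $\gamma_{d+1}$ and $\gamma_d$. It equals $\gamma_d$ for all sufficiently large $d$, with or without monotone landscapes. With no sparsity assumption, the small-keyword threshold is $(1+o(1))\ln\ln r/\ln r$, unless NP has randomized quasi-polynomial-time algorithms. One algorithm attains all three guarantees.

*Key words:* Internet Advertising, Concise Bidding, Budget Constraints, Randomized Rounding, Hardness of Approximation.

## 1. Introduction

Advertisers want campaigns that are easy to manage, and they want control over where their money goes. Asadpour et al. (2019) model the first wish by allowing only $k$ distinct bids, and the second by imposing $r$ budgets. They give a $0.35$-approximation for constant $r$ and observe that unrestricted $r$ is as hard as set packing.

Their hard instances have only one nonzero bid, so the limit on distinct bids plays no part in them. In this paper we determine how much difficulty that limit itself creates.

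### 1.1. Motivations and Challenges

A campaign can have many budgets even though each keyword has little effect on any of them.

**Example 1.** A national rental agency caps its spending in each of several hundred cities, on each of several dozen property types, and in total. There are hundreds of budgets, but each keyword belongs to three and uses a small fraction of each.

If the agency may bid freely, it can solve a linear program and round the solution with almost no loss. Restricting it to $k$ bids removes this option. Selecting a bid makes a whole cluster of keywords available at once, and that cluster may fill many budgets. Different clusters then compete for the same money.

**Goal.** We seek the best polynomial-time approximation ratio when keywords are small and both $k$ and $r$ are part of the input.

### 1.2. Our Results and Techniques

The table gives the thresholds in the limit of small keywords. Theorems 1–3 contain the precise statements.

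| Budget structure | Threshold | Assumption for hardness |
|---|---|---|
| Each (keyword, bid) pair uses at most $d$ budgets | $\gamma_{d+1}$ | $\mathsf{NP}\ne\mathsf{RP}$ |
| Each keyword belongs to at most $d$ budgets, $d$ sufficiently large | $\gamma_d$ | $\mathsf{NP}\ne\mathsf{RP}$ |
| Arbitrary | $(1+o(1))\frac{\ln\ln r}{\ln r}$ | $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(n^{\operatorname{polylog}n})$ |

The first values are $\gamma_1=1-1/e$, $\gamma_2\approx0.476$, $\gamma_3\approx0.403$, and $\gamma_4\approx0.363$. Thus campaigns like Example 1, with sufficiently small keywords, admit a $0.36$-approximation however many cities and property types they cover. The last two hardness results hold even for monotone landscapes and budgets that simply cap spending on subsets of keywords.

The algorithm samples $k$ bids from a linear program and then reoptimizes. The analysis replaces the fractional load of each sampled bid by random tokens, which turns competition for every constraint into a Poisson count. A keyword can receive only one bid, and this acts as one additional budget. To remove that additional loss in the second row, we show that an option either can borrow unused capacity or benefits from correlation among its budgets.

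The exact hardness results use a hypergraph that decomposes into perfect matchings, yet has a small vertex cover once its edge colors are sampled independently.

## 2. Related Work

Uniform bidding was introduced by Feldman et al. (2007). Our model and the basic linear program come from Asadpour et al. (2019). Their guarantee allows large keywords but requires constant $r$. We know of no earlier guarantee for concise bidding with small keywords and unrestricted $r$. Our last rounding stage is standard rounding with alteration, as in Bansal et al. (2012).

The closest algorithmic work is by Bruggmann and Zenklusen (2022). They show that $\gamma_2$ is the optimal guarantee of a monotone contention resolution scheme for bipartite matchings. The constant also appears in Guruganesh and Lee (2017). From this work we take the ideas of using Poisson multiplicities and dividing by the largest count. Here whole clusters are sampled together and their loads are fractional, and our impossibility results apply to all efficient algorithms.

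Our reductions follow the framework of Feige (1998), which Barman et al. (2021) extend to tight Poisson-type thresholds for concave coverage. Their soundness proof uses concavity to handle solutions that spend their labels unevenly. We instead force nearly even spending by passing to tuples of vertices, a form of the concatenation used by Moshkovitz (2014). Related logarithmic hardness results are known for congestion minimization (Chuzhoy et al. 2007) and vector scheduling (Sandeep 2021).

## 3. Preliminaries

### 3.1. Formal problem definition

**Problem 1.** The input consists of an integer $k\ge1$, keywords $\mathcal K$, an explicit finite set $B$ of bids, values $p_{w,b}\ge0$, and costs $c^q_{w,b}\ge0$ for $q\in[r]$. Assign bids to some of the keywords, using at most $k$ distinct bids, so that the total cost in each budget $q$ is at most $1$. Maximize the total value.

We write $\mathsf{OPT}$ for the optimum. An instance:

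- is *$\delta$-small* if all costs are at most $\delta$;
- is *$d$-sparse* if each pair $(w,b)$ has positive cost in at most $d$ budgets;
- has *degree $d$* if each keyword $w$ has a set $Q_w$ of at most $d$ budgets outside which all its costs vanish.

Degree $d$ implies $d$-sparsity. The two are equivalent when costs are nondecreasing in the bid.

In a *subset instance*, each keyword has a value and a scalar spend, both nondecreasing in the bid. Each budget caps the total spend of a subset of keywords.

### 3.2. Approach

**Observation 1: Small Keywords Are Nearly Divisible.** A *constraint* $\rho$ is either a budget or a keyword. For a keyword constraint $w'$, put $c^{w'}_{w,b}=\mathbf 1[w=w']$. For $S\subseteq B$, define
$$
f(S)=\max\Big\{\sum_{w,\,b\in S}p_{w,b}z_{w,b}\ :\ z\ge0,\ \ \sum_{w,\,b\in S}c^\rho_{w,b}z_{w,b}\le1\ \text{ for all }\rho\Big\}.
$$

**Lemma 1.** *Let $0<\eta\le1/3$ and $\delta\le\eta^2/(8\ln(d/\eta))$. Given $S$ in a $d$-sparse, $\delta$-small instance, one can find in polynomial time a random assignment that uses only bids in $S$, respects all budgets, and has expected value at least $(1-\eta)^2f(S)$.*

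*Proof.* Let $z$ attain $f(S)$. Each keyword $w$ independently chooses at most one bid, taking $b$ with probability $(1-\eta)z_{w,b}$. Then discard every chosen pair that has positive cost in an exceeded budget.

Condition on choosing $(w,b)$, and fix one of its budgets. The cost of the other keywords is a sum of independent variables in $[0,\delta]$, with mean at most $1-\eta$ and variance at most $\delta(1-\eta)$. The budget is exceeded only if this sum is above $1-\delta\ge1-\eta/2$. By Bernstein's inequality, this has probability at most $\exp(-\eta^2/(8\delta))\le\eta/d$. So the pair survives with probability at least $1-\eta$. □

Taking $S=B$ shows that the problem is almost exactly solvable when the number of distinct bids is unlimited.

**Observation 2: The Constants.** Let $F$ be the distribution function of a Poisson variable of mean one, and put $\omega_m=1/((m+1)(m+2))$. Since $1/(1+j)=\sum_{m\ge j}\omega_m$,
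$$
\gamma_d=\sum_{m\ge0}\omega_mF(m)^d. \tag{1}
$$

A Poisson variable of mean $\lambda$ is at least $m$ with probability at most $\lambda^m/m!$. For $\lambda=1$, this probability is also at least $1/(e\,m!)$. Hence, for fixed $\epsilon>0$ and large $d$, the maximum of $P_1,\dots,P_d$ exceeds $(1+\epsilon)\ln d/\ln\ln d$ with probability $o(1)$. It is below $(1-\epsilon)\ln d/\ln\ln d$ with probability at most $\exp(-d^{\epsilon/2})$. Therefore
$$
\gamma_d=(1+o(1))\frac{\ln\ln d}{\ln d}. \tag{2}
$$

## 4. The Approximation Algorithm

**Theorem 1.** *There is an absolute constant $d_0$ with the following property. For every fixed $\epsilon\in(0,1)$, a randomized polynomial-time algorithm returns a feasible solution to Problem 1. If the instance is $\delta$-small with $\delta\le\epsilon^2/(72\ln(3d/\epsilon))$, its expected value is at least:*

*(a) $(1-\epsilon)\gamma_{d+1}\mathsf{OPT}$, if the instance is $d$-sparse;*

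*(b) $(1-\epsilon)\gamma_d\mathsf{OPT}$, if the instance has degree $d$ and $d\ge d_0$.*

*The parameters $k$, $r$, and $d\ge1$ need not be constant.*

Every instance is $r$-sparse. By (2), part (a) therefore gives the ratio $(1-\epsilon-o(1))\ln\ln r/\ln r$ for small keywords in general.

### 4.1. Linear Programming Relaxation

Let $\mathsf{LP}$ be the value of
$$
\begin{aligned}
\max\quad&\sum_{w,b}p_{w,b}x_{w,b}\\
\text{s.t.}\quad&\sum_{w,b}c^\rho_{w,b}x_{w,b}\le1&&\forall\rho,\\
&\sum_wc^\rho_{w,b}x_{w,b}\le y_b&&\forall\rho,b,\\
&\sum_by_b=k,\qquad x,y\ge0.
\end{aligned}
$$
For a keyword constraint, the second family says $x_{w,b}\le y_b$. For a budget, it is constraint (9) of Asadpour et al. (2019) with their parameter set to one. Every integral solution satisfies these inequalities, and any unused part of $k$ can be added to an arbitrary $y_b$. Thus $\mathsf{LP}\ge\mathsf{OPT}$.

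### 4.2. Rounding the LP

**Algorithm 1.**

1. If $k<3/\epsilon^2$, find a set $S$ of at most $k$ bids maximizing $f(S)$ by enumeration.
2. Otherwise, solve the LP and let $S$ consist of $k$ independent draws from the distribution $y/k$.
3. Apply Lemma 1 to $S$ with $\eta=\epsilon/3$.

For the analysis, let $R$ be a list of $N$ independent draws from $y/k$, where $N$ is Poisson with mean $k$. We evaluate $f$ on the set of bids in the list.

**Lemma 2.** *In Step 2, $\mathbf E f(S)\ge\mathbf E f(R)/(1+1/(2\sqrt k))$.*

*Proof.* Let $g(n)$ be the expected value of $f$ on $n$ draws. This function is nondecreasing. For $n>k$, take an optimal solution for $n$ draws and retain the bids of a uniformly random $k$ of them. This preserves at least a $k/n$ fraction of the value in expectation. Hence $g(n)\le\max\{1,n/k\}g(k)$ for every $n$. Finally, $\mathbf E(N-k)^+=\frac12\mathbf E|N-k|\le\sqrt k/2$. □

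**Tokens.** Discard bids with $y_b=0$, and define
$$
t_{w,b}=x_{w,b}/y_b,\qquad a_{\rho,b}=\sum_wc^\rho_{w,b}t_{w,b}\le1.
$$
Independently for each draw and each constraint $\rho$, give the draw at most one *$\rho$-token*. A draw of bid $b$ receives a $\rho$-token labeled $w$ with probability $c^\rho_{w,b}t_{w,b}$.

Let $K_\rho$ be the number of $\rho$-tokens. It is Poisson with mean at most one. A superscript $-i$ means that the tokens of draw $i$ are omitted.

A draw's bid and tokens determine its *type*. The numbers of draws of the finitely many types are independent Poisson variables. We use two standard facts about them (Last and Penrose 2017).

- **Mecke's formula.** Let $\mathbf E_b$ denote expectation after adding an extra draw $i$ of bid $b$, with fresh tokens. If $h(i)\ge0$ depends on the type of $i$ and the type counts of the other draws, then $\mathbf E\sum_i h(i)=\sum_by_b\mathbf E_b h(i)$. Under $\mathbf E_b$, the other draws have their original distribution.
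- **Harris's inequality.** Events that are nonincreasing in the type counts are positively correlated. A nonincreasing event and a nondecreasing event are negatively correlated.

A *sharing rule* specifies a number $s_{i,w}\ge0$ for every draw $i$ and keyword $w$, treating draws symmetrically. It may depend on $R$, on independent coins, and on the tokens of draws other than $i$. Let $\Lambda_\rho$ be the sum of $s_{i,w}$ over all $\rho$-tokens, where $i$ is the token's holder and $w$ its label.

**Lemma 3.** *Suppose a sharing rule satisfies $\mathbf E[\Lambda_\rho\mid R]\le1$ for all $\rho$, and $\mathbf E_bs_{i,w}\ge\gamma$ for all $w,b$. Then $\mathbf E f(R)\ge\gamma\,\mathsf{LP}$.*

*Proof.* Let $b_i$ be the bid of draw $i$, and set
$$
z_{w,b}=t_{w,b}\sum_{i:\,b_i=b}\mathbf E[s_{i,w}\mid R].
$$
Given $R$, the share $s_{i,w}$ is independent of the tokens of $i$. Therefore
$$
\sum_{w,b}c^\rho_{w,b}z_{w,b}=\mathbf E[\Lambda_\rho\mid R]\le1,
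$$
so $z$ is feasible for $f(R)$. Mecke's formula gives $\mathbf Ez_{w,b}=t_{w,b}y_b\mathbf E_bs_{i,w}\ge\gamma x_{w,b}$. □

**Proposition 1.** *In a $d$-sparse instance, $\mathbf E f(R)\ge\gamma_{d+1}\mathsf{LP}$.*

*Proof.* Use the rule
$$
s_{i,w}=\frac1{1+\max\{K_\rho^{-i}:c^\rho_{w,b_i}>0\}}.
$$
Every $\rho$-token contributes at most $1/K_\rho$ to $\Lambda_\rho$, so $\Lambda_\rho\le1$. The maximum ranges over at most $d+1$ constraints. Under $\mathbf E_b$, Harris's inequality shows that it is at most $m$ with probability at least $F(m)^{d+1}$. Apply (1) and Lemma 3. □

When all bids on a keyword use the same budgets, a finer rule absorbs the keyword constraint.

**Proposition 2.** *There is an absolute constant $d_0$ such that $\mathbf E f(R)\ge\gamma_d\mathsf{LP}$ in every instance of degree $d\ge d_0$.*

The proof is in Appendix A. The algorithm never needs to compute either sharing rule.

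*Proof of Theorem 1.* Step 1 gives $f(S)\ge\mathsf{OPT}$. In Step 2 we have $1/(2\sqrt k)\le\epsilon/3$. Lemmas 1 and 2 then retain a fraction $(1-\epsilon/3)^3\ge1-\epsilon$ of the guarantee in Proposition 1 or 2. □

## 5. Hardness of Approximation

**Theorem 2.** *Fix $d\ge1$ and $\epsilon,\delta>0$. On $\delta$-small instances, it is NP-hard to approximate Problem 1 within:*

*(a) $\gamma_{d+1}+\epsilon$, for $d$-sparse instances;*

*(b) $\gamma_d+\epsilon$, for subset instances of degree $d$.*

**Theorem 3.** *Fix $\epsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{\operatorname{polylog}n})$, no randomized polynomial-time algorithm achieves ratio $(1+\epsilon)\ln\ln r/\ln r$ for all sufficiently large $r$, even on $(1/r)$-small subset instances.*

We prove Theorem 2 here and Theorem 3 in Appendix B. Both start from Label Cover. An instance is a biregular bipartite graph on $U\cup V$, with alphabets $\Sigma_U,\Sigma_V$ and a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$.

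**Theorem 4** (Arora et al. 1998, Raz 1998; see Feige 1998). *For $0<\tau<1/2$, a 3SAT formula of size $n$ can be reduced in time $n^{O(\log(1/\tau))}$ to Label Cover with alphabet sizes and degrees $\operatorname{poly}(1/\tau)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most a $\tau$ fraction of the edges.*

### 5.1. From Hypergraphs to Campaigns

A *bid hypergraph* has $n_0$ distinguished *base vertices*. Each edge contains exactly one base vertex and carries one bid. Parallel edges are allowed.

Let $\nu(S)$ be the maximum size of a fractional matching among edges with bids in $S$, divided by $n_0$. Call the hypergraph *perfect* if some $k$ bids carry $n_0$ disjoint edges.

**Lemma 4.** *Given a bid hypergraph and positive integers $H,N$, put $W=HNn_0$. There is a $(1/N)$-small subset instance, with one budget per vertex and degree equal to the largest edge size, such that*
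$$
\mathsf{OPT}\le W\Big(\max_{|S|\le k}\nu(S)+\frac1H\Big).
$$
*If the hypergraph is perfect, then $\mathsf{OPT}\ge W$.*

*Proof.* Number the bids $1,2,\dots$. For each edge with bid $b$, create $HN$ keywords belonging to the budgets of its vertices. Their value and spend are $(0,0)$ below $b$, $(1,1/(HN))$ at $b$, and $(1,1/N)$ above $b$.

A matching of $n_0$ edges gives value $W$. Conversely, in any solution, the keywords receiving exactly their edge's bid define a fractional matching, each contributing weight $1/(HN)$. At most $Nn_0=W/H$ keywords can receive a higher bid, because each uses $1/N$ of a base budget. □

### 5.2. The Gadget

Fix positive integers $D$ and $m$. The gadget has vertices $(j,X)$, where $j\in[D]$ and $X$ is a $D\times m$ matrix with entries in $[m]$. Those with $j=1$ are the base vertices.

Let $X^{j,s}$ be obtained from $X$ by exchanging entries $(1,s)$ and $(j,s)$. For every $s\in[m]$ and every $X$, include the edge
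$$
E(s,X)=\{(j,X^{j,s}):j\in[D]\},\qquad\text{with color }(X_{1s},s).
$$
For each fixed $s$, these edges form a perfect matching, since every map $X\mapsto X^{j,s}$ is a bijection.

**Lemma 5.** *Open each of the $m^2$ colors independently with probability at most $1/m$. For fixed $D$ and $m\to\infty$, the expected maximum size of a fractional matching of open edges is at most $(\gamma_D+o(1))m^{Dm}$.*

*Proof.* By monotonicity, assume that all probabilities equal $1/m$. Call entry $(l,s)$ of $X$ open if color $(X_{ls},s)$ is open. Let $\mathbf n(X)\in\mathbb Z_{\ge0}^D$ count the open entries in each row. Call $X$ *bad* if some column has two open entries.

For $\mathbf v\in\mathbb Z_{\ge0}^D$, let $j(\mathbf v)$ be the first index of a largest coordinate. Write $\mathbf 1_j$ for the $j$th unit vector. We claim that the following vertices cover all open edges:

- all $(1,X)$ with $X$ bad;
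- all $(j,X)$ such that $\mathbf n(X)=\mathbf v+\mathbf 1_j$ for some $\mathbf v\ge0$ with $j(\mathbf v)=j$.

Indeed, suppose $E(s,X)$ is open and $X$ is not bad. The only open entry in column $s$ is in row 1. With $\mathbf v=\mathbf n(X)-\mathbf 1_1$, we have $\mathbf n(X^{j,s})=\mathbf v+\mathbf 1_j$ for every $j$. So the edge's vertex in part $j(\mathbf v)$ is in the cover.

Now choose $X$ uniformly. The open patterns of different columns are independent. Each entry is open with probability $1/m$, and two given entries in a column are both open with probability at most $2/m^2$. Thus $X$ is bad with probability at most $D^2/m$. The generating function of $\mathbf n(X)$ is
$$
\Big(1+\frac1m\sum_l(z_l-1)+O(m^{-2})\Big)^m\longrightarrow\exp\Big(\sum_l(z_l-1)\Big).
$$
Hence $\mathbf n(X)$ converges in distribution, and so in total variation, to $\mathbf P=(P_1,\dots,P_D)$. The expected size of the cover, divided by $m^{Dm}$, tends to
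$$
\sum_{\mathbf v}\Pr[\mathbf P=\mathbf v+\mathbf 1_{j(\mathbf v)}]
=\sum_{\mathbf v}\frac{\Pr[\mathbf P=\mathbf v]}{1+\max_lv_l}=\gamma_D.
$$
A fractional matching is no larger than any vertex cover. □

### 5.3. The Reduction

**Proposition 3.** *Fix $D\ge1$ and $\epsilon>0$. For bid hypergraphs with edges of size $D$, it is NP-hard to distinguish between the following cases.*

*Yes: some $k$ bids carry $n_0$ disjoint edges, and none of these bids is carried by two edges through the same base vertex.*

*No: $\nu(S)\le\gamma_D+\epsilon$ whenever $|S|\le k$.*

*Proof.* Choose $m$ so that the error in Lemma 5 is at most $\epsilon/4$, and put $C=\lceil4m^2/\epsilon\rceil$. Choose an integer $h$ and a number $\tau$ so that $m^2C/\sqrt h$ and $m^2C\sqrt\tau$ are both at most $\epsilon/4$. Take a Label Cover instance from Theorem 4.

*Construction.* The bids are the pairs $(\mathbf u,\mathbf a)\in U^h\times\Sigma_U^h$, and $k=|U|^h$. A *probe at $v\in V$* is a pair $(\mathbf u,j)$ with $u_j$ adjacent to $v$. A bid $(\mathbf u,\mathbf a)$ on that tuple *answers* the probe with $\pi_{u_jv}(a_j)$.

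Create a disjoint copy of the gadget for every choice of:

- a vertex $v\in V$;
- a function $g:\Sigma_V\to[m]$;
- one probe at $v$ for each of the $m^2$ colors.

A bid *opens* color $(i,s)$ in this copy if it answers that color's probe with a label in $g^{-1}(s)$. Replace each gadget edge by one parallel edge for every bid that opens its color.

The construction has polynomial size. By regularity, in a uniformly random copy, $v$ and $g$ are independent and uniform. Given them, the probes are independent and uniform.

*Completeness.* Take a labeling that satisfies every edge. For each tuple $\mathbf u$, select the bid listing its labels. If $v$ has label $\sigma$, these bids open exactly the colors $(i,g(\sigma))$, $i\in[m]$. The corresponding gadget edges form a perfect matching. Each base vertex lies in just one of them, which also gives the second Yes condition.

*Soundness.* Fix $S$ with $|S|\le k$. Call a tuple *crowded* if more than $C$ bids of $S$ use it. At most a $1/C$ fraction of tuples are crowded. By biregularity, a random probe at a random $v$ has a uniform tuple. So at most an $m^2/C$ fraction of copies involve a crowded tuple.

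Let $n(\mathbf u)$ be the number of bids of $S$ on $\mathbf u$, reset to zero if $\mathbf u$ is crowded. Let $\bar n_v$ be its mean over probes at $v$. Let $\phi_{v,\sigma}$ be the probability that a random probe at $v$ has an uncrowded tuple and receives answer $\sigma$ from some bid of $S$. Then $\sum_\sigma\phi_{v,\sigma}\le\bar n_v\le C$. We claim that
$$
\mathbf E_v\max_\sigma\phi_{v,\sigma}\le C\tau,
\qquad
\mathbf E_v(\bar n_v-1)^+\le C/\sqrt h. \tag{3}
$$

For the first bound, give each $v$ a label maximizing $\phi_{v,\sigma}$. To label $u$, choose a uniform $j$, a uniform tuple with $u_j=u$, and a uniform $l\in[C]$. If the tuple is uncrowded and has an $l$th bid in $S$, use the $j$th label of that bid. Otherwise label $u$ arbitrarily. This satisfies an expected fraction at least $\mathbf E_v\max_\sigma\phi_{v,\sigma}/C$ of the edges, and that fraction is at most $\tau$.

For the second bound, let $\mu=\mathbf En(\mathbf u)\le1$ and $\psi_j(u)=\mathbf E[n(\mathbf u)-\mu\mid u_j=u]$. The variables $\psi_j(u_j)$ are projections of $n-\mu$ onto mutually orthogonal subspaces. Thus $\sum_j\mathbf E\psi_j^2\le\operatorname{Var}n\le C^2$. The quantity $\bar n_v-\mu$ is the average of $\psi_j(u)$ over $j$ and the neighbors $u$ of $v$. Jensen's inequality and biregularity give $\mathbf E_v(\bar n_v-\mu)^2\le C^2/h$, proving (3).

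Now ignore bids on crowded tuples. Given $v$ and $g$, colors open independently, and color $(i,s)$ opens with probability at most
$$
\theta_{v,g,s}=\sum_{\sigma:\,g(\sigma)=s}\phi_{v,\sigma}.
$$
Over the choice of $g$, this has mean at most $\bar n_v/m$ and variance at most $\sum_\sigma\phi_{v,\sigma}^2\le C\max_\sigma\phi_{v,\sigma}$. By (3) and Cauchy–Schwarz,
$$
\mathbf E(\theta_{v,g,s}-1/m)^+\le C/\sqrt h+C\sqrt\tau.
$$
Cap every opening probability at $1/m$. Under the natural coupling, this changes the open set with probability at most the sum of the excesses. The normalized matching size is at most one, so Lemma 5 gives
$$
\nu(S)\le\gamma_D+\frac\epsilon4+\frac{m^2}{C}+m^2\Big(\frac C{\sqrt h}+C\sqrt\tau\Big)\le\gamma_D+\epsilon.\qquad\square
$$

*Proof of Theorem 2.* Put $N=\lceil1/\delta\rceil$. For (b), apply Proposition 3 with $D=d$ and then Lemma 4, with the error and $1/H$ sufficiently small.

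For (a), take $D=d+1$. Make each nonbase vertex a budget, and replace each base vertex by $N$ keywords. For each bid carried by an edge through that base vertex, fix one such edge. At this bid, the keywords have value one and cost $1/N$ in each of the edge's other $d$ vertices. At all remaining bids they have zero value and cost.

Any solution defines a fractional matching in which each keyword of positive value contributes weight $1/N$. So its value is at most $Nn_0\nu(S)$. In the Yes case, the uniqueness condition ensures that the edges of the promised matching were fixed, and $\mathsf{OPT}=Nn_0$. □

## 6. Conclusion and Future Directions

With small keywords, the approximability of concise bidding is governed by how many budgets a single decision touches. The total number of budgets may be arbitrary.

For instances of degree $d<d_0$, we have only placed the threshold in $[\gamma_{d+1},\gamma_d]$, and the constant $d_0$ from our proof is very large. The cases $d=1,2,3$ are the most natural ones to settle next. Our hard landscapes are also not required to arise from a particular auction, so specific payment rules may allow better ratios.

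## Appendix A: Proof of Proposition 2

We construct a sharing rule for Lemma 3. All asymptotics are as $d\to\infty$ and are uniform over instances.

### A.1. Parameters

Let $\ell$ be the largest integer for which $\chi=1/(e\,\ell!)$ satisfies $d\chi\ge\sqrt{\ln d}$. Then $\ell\to\infty$. For large $d$ we have $\ell\le\ln d$ and $d\chi<(\ell+1)\sqrt{\ln d}$. Put
$$
\Phi=F(\ell)^d,\qquad\Psi=F(\ell-1)^d,\qquad\zeta=3\ell(\ell+1)\Psi,\qquad\beta=\Phi/\ln^4d.
$$
Since $1-F(\ell)\le e\chi/(\ell+1)$ and $1-F(\ell-1)\ge\chi$,
$$
\Phi\ge e^{-3d\chi/(\ell+1)}\ge e^{-3\sqrt{\ln d}},
\qquad
\Psi/\Phi^2\le e^{-d\chi/2}\le e^{-\sqrt{\ln d}/2}.
$$
Also $1/\ell!=d^{-1+o(1)}$. Consequently, for large $d$,
$$
\Psi+\zeta+1/\ell!=o(\beta\Phi),\qquad\beta\le\frac1{2\ell(\ell+1)}. \tag{4}
$$

### A.2. The sharing rule

Let $M_w=\max_{q\in Q_w}K_q$, with an empty maximum equal to zero. Give each keyword $w$ an independent coin that succeeds with probability
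$$
\kappa_w=\min\{1,\ \zeta/\Pr[M_w<\ell]\}.
$$
Thus the event that the coin succeeds and $M_w<\ell$ has probability at most $\zeta$.

Call $(w,b)$ *heavy* if $\sum_{q\in Q_w}a_{q,b}\ge10/\chi$, and *light* otherwise. Let $H_w$ count the tokens of the keyword constraint $w$ whose holders $j$ have $(w,b_j)$ heavy.

**Heavy pairs.** If $(w,b_i)$ is heavy, set
$$
s_{i,w}=\frac1{1+\max\{M_w^{-i},\ H_w^{-i},\ \ell\cdot\mathbf 1[\text{the coin of }w\text{ fails}]\}}.
$$
Call a token with holder $i$ and label $w$ *greedy* if $(w,b_i)$ is heavy, the coin of $w$ succeeds, and $M_w^{-i}<\ell$.

Call budget $q$ *relaxed* if
$$
2(\ell+1)^2\beta\Pr[K_q=\ell+1\mid R]\le\Pr[K_q=\ell,\text{ no }q\text{-token is greedy}\mid R]. \tag{5}
$$
This property depends only on $R$.

**Light pairs.** Suppose $(w,b_i)$ is light.

- The pair $(i,w)$ is *boosted* if $M_w^{-i}\le\ell$ and every $q\in Q_w$ with $K_q^{-i}=\ell$ is relaxed.
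- It is *blocked* if $K_w^{-i}\ge\ell$. It is also blocked if the coin of $w$ succeeds and some draw $j\ne i$ holding a token of constraint $w$ has $M_w^{-i,-j}<\ell$.

Set $s_{i,w}=0$ if the pair is blocked. Otherwise set
$$
s_{i,w}=\frac1{1+\max\{M_w^{-i},\ell\}}+\beta\cdot\mathbf 1[(i,w)\text{ is boosted}].
$$
No share depends on its own draw's tokens. Every nongreedy token has share at most $1/(\ell+1)+\beta\le1/\ell$.

### A.3. Feasibility

Consider a keyword constraint $w$. If one of its tokens is light and has positive share, then it has at most $\ell$ tokens and none is greedy. Otherwise only its heavy tokens contribute, each at most $1/H_w$. In both cases $\Lambda_w\le1$.

Consider a budget $q$. A $q$-token with holder $i$ and label $w$ has $M_w^{-i}\ge K_q-1$. Its share is therefore at most $1/K_q$, unless it is boosted and $K_q=\ell+1$. In that exceptional case $q$ is relaxed and $\Lambda_q\le1+(\ell+1)\beta$.

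On the other hand, if $K_q=\ell$ and no $q$-token is greedy, then (4) gives $\Lambda_q\le1-1/(2(\ell+1))$. For a relaxed budget, (5) says that this saving covers the excess in conditional expectation. Thus $\mathbf E[\Lambda_q\mid R]\le1$ for every $q$.

### A.4. The value of a heavy pair

Fix $w$, and write $M=M_w$ and $H=H_w$. The variable $H$ is Poisson with mean
$$
\mu=\sum_{b:\,(w,b)\text{ heavy}}x_{w,b}\le1.
$$
For a heavy pair $(w,b)$,
$$
\mathbf E_bs_{i,w}=\sum_{m\ge\ell}\omega_m\Pr[M\le m,H\le m]+\kappa_w\sum_{m<\ell}\omega_m\Pr[M\le m,H\le m]. \tag{6}
$$

The second term is at least $\sum_{m<\ell}\omega_mF(m)^d-\mu\Psi$. If $\kappa_w=1$, this follows from Harris's inequality and $\Pr[H=0]\ge1-\mu$. If $\kappa_w<1$, the summand $m=\ell-1$ alone contributes at least $\omega_{\ell-1}\zeta/e\ge\Psi$, which suffices.

For the first term, we improve the bound on $\Pr[M\le\ell]$. Mark each draw counted by $H$ independently with probability $1/\ell$. No draw is marked with probability $e^{-\mu/\ell}$. Conditional on this, $K_q$ is Poisson with mean at most $1-\theta_q$, where
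$$
\theta_q=\frac1\ell\sum_{b:\,(w,b)\text{ heavy}}x_{w,b}a_{q,b}\le\frac1\ell,
\qquad
\sum_{q\in Q_w}\theta_q\ge\frac{10\mu}{\ell\chi}.
$$
Using $(1-1/\ell)^\ell\ge1/4$, the conditional probability of $K_q\le\ell$ is at least
$$
F(\ell)+\int_{1-\theta_q}^1\frac{e^{-\lambda}\lambda^\ell}{\ell!}\,d\lambda
\ \ge\ F(\ell)+\frac{\theta_q\chi}{4}
\ \ge\ F(\ell)e^{\theta_q\chi/5}.
$$
Harris's inequality applies to the unmarked draws, so
$$
\Pr[M\le\ell]\ge e^{-\mu/\ell}\,\Phi\,e^{2\mu/\ell}\ge\Phi(1+\mu/\ell).
$$
For $m>\ell$, use $\Pr[M\le m]\ge F(m)^d$. Since $\Pr[H>\ell]\le\mu/\ell!$, equations (1), (4), and (6) give
$$
\mathbf E_bs_{i,w}\ge\gamma_d+\mu\Big(\frac{\omega_\ell\Phi}{\ell}-\Psi-\frac1{\ell!}\Big)\ge\gamma_d.
$$

### A.5. The value of a light pair

Fix a light pair $(w,b)$. Probabilities now include the extra draw $i$ of bid $b$.

The first blocking condition has probability at most $1/\ell!$. By Mecke's formula and the choice of the coin, the second has probability at most $\zeta$. Hence
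$$
\mathbf E_bs_{i,w}\ge\gamma_d-\Psi-1/\ell!-\zeta+\beta\Pr[(i,w)\text{ is boosted}]. \tag{7}
$$

At most $20/\chi$ budgets in $Q_w$ have $a_{q,b}>1/2$. Let $G$ be the event that $K_q^{-i}<\ell$ for these budgets and $K_q^{-i}\le\ell$ for the rest of $Q_w$. Since $F(\ell-1)/F(\ell)\ge e^{-2\chi}$, Harris's inequality gives $\Pr[G]\ge e^{-40}\Phi$.

On $G$, the pair is boosted unless some $q\in Q_w$ with $a_{q,b}\le1/2$ has $K_q^{-i}=\ell$ and is not relaxed. For such a budget, draw $i$ holds no $q$-token with probability at least $1/2$. Therefore
$$
\Pr[K_q^{-i}=\ell\mid R]\le2\Pr[K_q=\ell\mid R].
$$
Using the failure of (5) and averaging over $R$, we obtain
$$
\begin{aligned}
\Pr[K_q^{-i}=\ell,\ q\text{ not relaxed}]
&\le2\Pr[K_q=\ell,\text{ some }q\text{-token is greedy}]\\
&\quad+4(\ell+1)^2\beta\Pr[K_q=\ell+1].
\end{aligned}
$$
The last probability is at most $1/\ell!$.

To bound the first probability on the right, suppose that $K_q=\ell$ and that draw $j$ holds a greedy $q$-token labeled $w'$. The coin of $w'$ has succeeded. After removing $i$ and $j$, the remaining draws have at least $\ell-2$ tokens of $q$ and satisfy $M_{w'}<\ell$. In the original process, Harris's inequality bounds the probability of these conditions by $\zeta/(\ell-2)!$.

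The holders $j\ne i$ have total intensity at most one, so Mecke's formula bounds their contribution by $\zeta/(\ell-2)!$. The case $j=i$ contributes at most the same amount. Summing over budgets gives
$$
\Pr[(i,w)\text{ is boosted}]\ge e^{-40}\Phi-4(\ell+1)^2\frac d{\ell!}(\zeta+\beta).
$$
The coefficient of $\zeta+\beta$ is $O(\ln^{7/2}d)$, so the subtracted term is $o(\Phi)$. By (4) and (7), $\mathbf E_bs_{i,w}\ge\gamma_d$ for large $d$. Lemma 3 completes the proof. □

## Appendix B: Proof of Theorem 3

We may assume $\epsilon<1$. Given a formula of size $n$, put
$$
\eta=\epsilon/4,\qquad c=\lceil\ln^2n\rceil,\qquad J=\lceil\log_2c\rceil,\qquad\alpha=\frac{\eta}{12cJ}.
$$
Apply Theorem 4 with $\tau=\eta/(2c^2)$. Let $\Delta$ be the degree of vertices in $V$, and number the neighbors of each such vertex.

**A family of tests.** A *test* is a map $T:\Sigma_V\to[\Delta]$. For $A\subseteq[\Delta]\times\Sigma_V$ and $m\in[c]$, say that $T$ *detects* $(A,m)$ if $(T(\sigma),\sigma)\in A$ for at least $m$ labels $\sigma$. Call $(A,m)$ *rich* if a uniform test detects it with probability at least $\alpha^c$.

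Sample a list $\mathcal T$ of $\lceil\alpha^{-c}(\Delta|\Sigma_V|+c)\rceil$ independent uniform tests. By a union bound, every rich pair is detected with probability at least $1-ce^{-c}$. Assume that this happens.

The *density* of a label $\sigma$ in $A$ is $|\{i:(i,\sigma)\in A\}|/\Delta$. Call $\sigma$ *popular* if its density is at least $\alpha$. If $(A,m)$ is not rich, two facts follow.

1. Fewer than $m$ labels are popular. Otherwise the detection probability is at least $\alpha^m$.
2. The other labels have total density less than $3m\alpha$. Otherwise we could greedily form $m$ disjoint groups, each of density in $[2\alpha,3\alpha)$. The groups would be hit independently, each with probability at least $1-e^{-2\alpha}\ge\alpha$.

**Construction.** The bids are the pairs $(u,a)\in U\times\Sigma_U$, and $k=|U|$. The base vertices are the elements of $U$. The other vertices are the pairs $(v,T)\in V\times\mathcal T$.

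Bid $(u,a)$ carries one edge. That edge contains $u$, together with each $(v,T)$ for which $v$ is adjacent to $u$ and $u$ is neighbor number $T(\pi_{uv}(a))$ of $v$.

If a labeling satisfies every Label Cover edge, its $k$ bids carry disjoint hyperedges. Indeed, if $v$ has label $\sigma$, then $(v,T)$ lies only in the selected edge of neighbor $T(\sigma)$. So the hypergraph is perfect.

**Soundness.** Let $z$ be a fractional matching supported on at most $k$ bids. If $u$ is the $i$th neighbor of $v$, give the slot $(i,\sigma)$ the weight
$$
z_v(i,\sigma)=\sum_{a:\,\pi_{uv}(a)=\sigma}z_{u,a}\le1.
$$
Biregularity gives
$$
\frac1k\sum_{u,a}z_{u,a}=\mathbf E_v\,\frac1\Delta\sum_{i,\sigma}z_v(i,\sigma). \tag{8}
$$
On average over $(v,i)$, at most one slot has positive weight. So slots of weight at most $1/c$ contribute at most $1/c$ to (8).

Fix $v$. For $0\le j<J$, let $A_j$ consist of the slots with weight in $(2^j/c,2^{j+1}/c]$, and put $m_j=\lceil c/2^j\rceil\le2c/2^j$. A test $T\in\mathcal T$ detecting $(A_j,m_j)$ would overload vertex $(v,T)$. Hence this pair is not rich.

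By fact 2, slots whose labels are unpopular in their set $A_j$ contribute at most
$$
\sum_j\frac{2^{j+1}}c\cdot3m_j\alpha\le12J\alpha=\eta/c.
$$

By fact 1, fewer than $2c$ labels are popular at $v$ over all $j$. Give $v$ a uniformly random one of these labels, or any label if there are none. Independently give $u$ label $a$ with probability $z_{u,a}$, assigning leftover probability arbitrarily. This labeling satisfies at most a $\tau$ fraction of edges. The remaining slots therefore contribute at most $2c\tau=\eta/c$ to (8).

It follows that $\nu(S)\le(1+2\eta)/c$ whenever $|S|\le k$.

**Size and gap.** The hypergraph has $r=|U|+|V||\mathcal T|$ vertices. We have
$$
\ln|\mathcal T|=(1+o(1))c\ln c,\qquad\ln(|U|+|V|)=O(\ln n\ln c)=o(c\ln c).
$$
Thus $r$ is quasi-polynomial in $n$, and $c=(1+o(1))\ln r/\ln\ln r$.

Apply Lemma 4 with $N=r$ and $H=\lceil c/\eta\rceil$. A satisfiable formula gives $W\le\mathsf{OPT}\le2W$. An unsatisfiable one gives $\mathsf{OPT}\le(1+3\eta)W/c$ with high probability.

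On a satisfiable formula, an algorithm with expected ratio $(1+4\eta)\ln\ln r/\ln r$ returns value above $(1+3\eta)W/c$ with probability $\Omega(\eta/c)$. Repeating it $O(c/\eta)$ times decides 3SAT in randomized quasi-polynomial time. □
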